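# The sharp dimension threshold for the Hankel transform two-sample test of positive definite matrix distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lukić and Milošević found the limiting null distribution of a two-sample Hankel transform statistic for $m\times m$ positive definite random matrices, with $m$ fixed and proportional sample sizes. We extend their theorem to growing dimension and arbitrary sample sizes, and we locate the point where it stops being true. Let $n$ be the smaller sample size. For orthogonally invariant ensembles with a general potential, there is a constant $h>0$ such that the error of the approximation tends to $0$ if $m^{-2}\log n$ stays above $h$, and to $1$ if it stays below $h$. For a Wishart family we obtain an explicit necessary and sufficient condition and a new limit law in the critical window. We also show that the bootstrap test loses all power against Wishart alternatives when the samples are of equal size and $\log n=o(m^2)$.

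## 1 Introduction

Samples of positive definite matrices are common in finance and imaging, and several tests for them are now available. Hadjicosta and Richards [11] used Hankel transforms of matrix argument to test the fit of a Wishart model. Lukić and Milošević [16] built a two-sample test on the same transform, as Baringhaus and Kolbe [1] had done for scalar data. Later two-sample tests use Laplace transforms [15] or Wishart kernel density estimators [18]. The limit theorem in [16] concerns a fixed dimension, and the simulations there stop at $3\times3$ matrices.

The statistic of [16] is a kernel statistic, so some general results bear on it. For a fixed kernel and distribution, non-proportional sample sizes are treated in [20], and sharp rates for degenerate U-statistics are given in [3, 14]. The bounds in [7, 13] allow the model to change with the sample size. They are expressed through moment ratios, and they do not tell us in which dimensions the Hankel statistic obeys its limit theorem or what happens otherwise.

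We write $X'$ for the transpose, $\operatorname{etr}X=\exp(\operatorname{tr}X)$, and $|x|$ for the Frobenius norm. The Wishart law $W_m(\alpha,\Sigma)$ has density proportional to $(\det X)^{\alpha-(m+1)/2}\operatorname{etr}(-\Sigma X)$. Throughout, $\nu>(m-2)/2$ is real, $a=\nu+(m+1)/2$ and $W=W_m(a,I_m)$. The norm of $L^2(W)$ is $\|\cdot\|$. Sums over $\kappa$ run through partitions with at most $m$ parts, $C_\kappa$ is the zonal polynomial, and $[a]_\kappa=\prod_i(a-\frac{i-1}2)_{\kappa_i}$.

**Definition 1** [11]. The orthogonally invariant Hankel transform of a random matrix $X>0$ is $\tilde{\mathcal H}(T)=EJ_\nu(T,X)$, where
$$J_\nu(T,X)=\sum_\kappa\frac{(-1)^{|\kappa|}C_\kappa(T)C_\kappa(X)}{[a]_\kappa\,|\kappa|!\,C_\kappa(I_m)} .$$

For independent samples $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$, put $N=n_1+n_2$, $n=\min(n_1,n_2)$ and
$$U=\frac{n_1n_2}{N}\Big\|\frac1{n_1}\sum_iJ_\nu(\cdot,X_i)-\frac1{n_2}\sum_iJ_\nu(\cdot,Y_i)\Big\|^2 .$$
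Our null hypothesis is that the eigenvalues of $X$ and $Y$ have the same joint law. It is implied by the null hypothesis of [16]. Let $\mathcal Z$ be a centered Gaussian element of $L^2(W)$ with the covariance of $J_\nu(\cdot,X)$.

**Theorem 1** [16, Theorem 3]. *Fix $m$, $\nu$ and the null distribution. If $n_1,n_2\to\infty$ and $n_1/N\to\eta\in(0,1)$, then $U\xrightarrow{D}\|\mathcal Z\|^2$.*

Our aim is to find the full range of $(m,n_1,n_2)$ in which this approximation holds. We measure its error by
$$\Delta=\sup_y\big|P(U\le y)-P(\|\mathcal Z\|^2\le y)\big| .$$
Let $U^*$ be the statistic computed from two samples drawn with replacement from the pooled data, as in [16]. We define $\Delta^*$ in the same way as $\Delta$, with the conditional law of $U^*$ in place of the law of $U$.

Theorem 2 bounds $\Delta$ from above and below for every null distribution, and it contains Theorem 1. Theorem 3, the main result, shows that $\Delta$ passes from $1$ to $0$ at $\log n\sim hm^2$ for a nonparametric class of null distributions. Theorem 4 resolves this transition in a Wishart model. The transition is of the kind known for the random energy model [2, 4] and for importance sampling [8], and our truncation argument comes from that literature. The existence of a single threshold rests on the asymptotics of spherical integrals due to Guionnet and Huang [10], and on a convexity idea used by Guionnet [9] for matrix models.

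Section 2 studies the kernel of the statistic. Section 3 contains the limit theorems, and Section 4 treats general scale matrices and the power of the bootstrap test. The letters $c,C$ denote positive constants that do not depend on $m,n_1,n_2$.

## 2 Test statistic

Let $\xi=J_\nu(\cdot,X)-\tilde{\mathcal H}$, and let $\xi_1,\dots,\xi_N$ be its copies formed from the pooled sample. Under the null hypothesis, $U=\|S\|^2$ with $S=\sum_iw_i\xi_i$. Here $w_i=\pm n_j^{-1}\sqrt{n_1n_2/N}$ on the $j$th sample, with opposite signs on the two samples. Thus
$$\sum w_i=0,\qquad\sum w_i^2=1,\qquad\sum|w_i|^p\le2n^{1-p/2}\quad(p\ge1).\tag{1}$$
By [11], $|J_\nu|\le1$ and
$$K(X,Y):=\langle J_\nu(\cdot,X),J_\nu(\cdot,Y)\rangle=\operatorname{etr}(-X-Y)\sum_\kappa\frac{C_\kappa(X)C_\kappa(Y)}{[a]_\kappa\,|\kappa|!\,C_\kappa(I_m)} .\tag{2}$$
Put $D(X)=K(X,X)\le1$ and $\ell(X)=-\log D(X)$. Every term of the series for $D$ is positive and nonincreasing in $a$.

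Suppose that $2a=d$ is an integer, and write $X=x'x$ with $x\in\mathbb R^{d\times m}$. Let $gx=O_1xO_2'$, where $g=(O_1,O_2)$ is Haar distributed on $O(d)\times O(m)$. Then [17, Theorems 7.2.5 and 7.4.1] give
$$D(X)=\operatorname{etr}(-2X)\,E_ge^{2\langle x,gx\rangle}=E_ge^{-|x-gx|^2}=:e^{-\ell_d(x)} .\tag{3}$$

Let $\mathcal C$ be the covariance operator of $\xi$. We assume that $\tau=\operatorname{tr}\mathcal C>0$, since otherwise $U=\|\mathcal Z\|^2=0$. Its effective rank is $r=\tau/\|\mathcal C\|_{\rm op}$. We shall often use
$$ED-(ED^{1/2})^2\le\tau\le ED,\qquad E\|\xi\|^p\le2^pED^{p/2}\quad(p\ge1).\tag{4}$$

**Lemma 1.** *Let $v=\operatorname{Var}(\operatorname{etr}(-X))$. Then $\tau\ge v$ and $r\le1/v$. Moreover, $r\le2e^{3\sqrt k}$ whenever $k\ge1$ is an integer and $E\operatorname{etr}(2sX)\le\frac\tau2(1+s)^{2k}$ for some $s>0$.*

*Proof.* By (2), we may replace $J_\nu(\cdot,X)$ isometrically by the sequence with coordinates $\operatorname{etr}(-X)C_\kappa(X)/\sqrt{[a]_\kappa|\kappa|!C_\kappa(I_m)}$. The coordinate $\kappa=0$ has variance $v$, and $\tau\le1$. This gives the first assertion.

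Compare homogeneous terms in (2) and (3) with $d=\lfloor2a\rfloor\ge m$. The squares of the coordinates with $|\kappa|=j$ add up to at most $\operatorname{etr}(-2X)(2\operatorname{tr}X)^{2j}/(2j)!$. The sum of these bounds over $j>k$ is at most $(1+s)^{-2k}\operatorname{etr}(2sX)$. Hence the coordinates with $|\kappa|\le k$ have total variance at least $\tau/2$. For every $t>0$, their number is at most
$$e^{kt}\prod_{i\ge1}(1-e^{-it})^{-1}\le e^{kt+\pi^2/(6t)}.$$
Take $t=k^{-1/2}$. ∎

**Lemma 2.** *Let $d>m$ and $x,y\in\mathbb R^{d\times m}$.*

(i) *The map $t\mapsto\ell_d(\sqrt t\,x)$ is concave, and $\ell_d(x)\le2|x|^2$.*

(ii) $\sqrt{\ell_d(x+y)}\le\sqrt{\ell_d(x)}+\sqrt{\ell_d(y)}$.

(iii) *If $x$ has rank at most $j$ and $0<\eta<1$, then $\ell_d(x)\le4\eta^2|x|^2+j(d+m+1)\log(9/\eta)$.*

(iv) $\dfrac{d}{dt}\ell_d(\sqrt t\,x)\ge\dfrac{2m|x|^2}{m+8t\|x\|_{\rm op}^2}$.

*Proof.* Part (i) follows from the inequalities of Hölder and Jensen.

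(ii) The function $\varphi_x(g)=e^{-|x-gx|^2}$ is positive definite on the group. So is $\varphi_x-E_g\varphi_x$, which arises by removing the component of the trivial representation. A product of positive definite functions has a nonnegative mean, so $E_g\varphi_x\varphi_y\ge E_g\varphi_x\,E_g\varphi_y$. For $0<\eta<1$ we have $\varphi_{x+y}\ge\varphi_{x/\sqrt\eta}\,\varphi_{y/\sqrt{1-\eta}}$. Together with the concavity in (i), this gives
$$\ell_d(x+y)\le\frac{\ell_d(x)}\eta+\frac{\ell_d(y)}{1-\eta}.$$
Now minimize over $\eta$.

(iii) The matrices of unit norm and rank at most $j$ have an $\eta$-net with at most $B=(9/\eta)^{j(d+m+1)}$ points [5, Lemma 3.1]. So the orbit of $x$ splits into at most $B$ cells of diameter at most $2\eta|x|$. Two independent uniform points of the orbit share a cell with probability at least $1/B$. Hence $e^{-\ell_d(x)}\ge e^{-4\eta^2|x|^2}/B$.

(iv) By scaling, we may take $t=1$. Put $y=gx$ and $\phi=2\langle x,y\rangle=2|x|^2-|x-y|^2$. Let $\tilde E$ be expectation under Haar measure tilted by $e^\phi$. The derivative in question is $\tilde E|x-y|^2$.

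Let $\partial_{ij}$ denote differentiation as $y$ is rotated in the $(i,j)$ coordinate plane of $\mathbb R^d$. Then
$$\sum_{i<j}\partial_{ij}^2\phi=-(d-1)\phi,\qquad\sum_{i<j}(\partial_{ij}\phi)^2=2|xy'-yx'|^2\le8\|x\|_{\rm op}^2|x-y|^2 .$$
Invariance gives $E_g\partial_{ij}^2e^\phi=0$. Therefore
$$(d-1)\big(2|x|^2-\tilde E|x-y|^2\big)\le8\|x\|^2_{\rm op}\tilde E|x-y|^2,$$
and the claim follows because $d-1\ge m$. ∎

We next describe $\ell$ for large $m$. Let $\mu_X$ be the empirical distribution of the eigenvalues of $X/m$. Let $\mathcal M_R$ be the weakly compact set of probability measures $\mu$ on $[0,\infty)$ with mean $\bar\mu\le R$, and let $\mathcal M=\bigcup_R\mathcal M_R$. We write $\mu^{(t)}$ for the image of $\mu$ under multiplication by $t$, and
$$\mathcal E(\mu)=\iint\log|s-t|\,d\mu(s)\,d\mu(t).$$
Let $\mathcal D$ be the convex set of probability measures with compact support in $(0,\infty)$ and finite $\mathcal E$.

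Suppose that $m\to\infty$ and $\nu/m\to\nu_0<\infty$. For $\mu\in\mathcal D$, let $\hat\mu$ be the symmetric law of $\pm\sqrt{2t}$ when $t\sim\mu$, and put
$$\mathcal S(\mu)=\inf\int_0^1\!\!\int\Big(u_t^2\rho_t+\frac{\pi^2}3\rho_t^3+\nu_0^2\frac{\rho_t}{y^2}\Big)\,dy\,dt .\tag{5}$$
The infimum is over continuous paths of symmetric probability measures $\rho_t(y)\,dy$ that start and end at $\hat\mu$ and solve $\partial_t\rho_t+\partial_y(\rho_tu_t)=0$ weakly.

We use the following case of [10, Theorem 1.1], obtained by taking both matrices there equal to $\sqrt{2/m}\,x'$. If $d/m\to1+2\nu_0$, the matrices $X/m=x'x/m$ are bounded in operator norm, and $\mu_X\to\mu\in\mathcal D$, then $m^{-2}\ell_d(x)$ converges to
$$\mathcal L(\mu)=\tfrac12\mathcal S(\mu)+\tfrac12\mathcal E(\mu)+\nu_0\int\log t\,d\mu(t)+\mathrm{const}.\tag{6}$$
The constant depends only on $\nu_0$.

**Lemma 3.** *The function $\mathcal L$ extends to a nonnegative function on $\mathcal M$ that is continuous on each $\mathcal M_R$ and satisfies*
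$$\sup_{X:\ \mu_X\in\mathcal M_R}\big|m^{-2}\ell(X)-\mathcal L(\mu_X)\big|\to0 .$$
*The map $t\mapsto\mathcal L(\mu^{(t)})$ is concave. If $\mu$ is supported in $[0,M]$, then*
$$\mathcal L(\mu^{(2)})-\mathcal L(\mu)\ge\frac{2\bar\mu}{1+16M}.\tag{7}$$

*Proof.* By monotonicity in $a$, $\ell(X)$ lies between its values for $d=\lfloor2a\rfloor$ and $d=\lceil2a\rceil$. So we may assume that $2a=d$.

Let $\mu_X,\mu_Y\in\mathcal M_R$, and represent $X,Y$ by rectangular diagonal matrices $x,y$ with decreasing nonnegative entries. Write $x-y=x_1+x_2$, where $x_1$ keeps the first $\lceil\eta^2m\rceil$ diagonal entries. Since $|x_1|^2\le2Rm^2$, Lemma 2(iii) gives
$$m^{-2}\ell_d(x_1)\le8R\eta^2+C(\eta^2+m^{-1})\log(9/\eta).$$

The remaining entries of $x/\sqrt m$ and $y/\sqrt m$ are at most $\sqrt R/\eta$. Hence $|x_2|/m$ is at most the quadratic Wasserstein distance between the images of $\mu_X$ and $\mu_Y$ under $t\mapsto\min(\sqrt t,\sqrt R/\eta)$. For fixed $\eta$, this distance is uniformly small when $\mu_X$ and $\mu_Y$ are weakly close.

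By Lemma 2(i) and (ii), the functions $\mu_X\mapsto\sqrt{\ell(X)}/m$ are therefore bounded and asymptotically equicontinuous on $\mathcal M_R$. By (6), they converge along discretizations of every measure in the dense set $\mathcal D\cap\mathcal M_R$. This proves uniform convergence to a continuous limit. The last two assertions follow from Lemma 2(i) and (iv) by passing to the limit. ∎

## 3 Asymptotic properties of the test

### 3.1 Arbitrary null distributions

Define the Lyapunov fractions
$$L_p=n^{1-p/2}\,\tau^{-p/2}E\|\xi\|^p .$$
A small fraction of any order above two makes the approximation accurate, provided $r$ is controlled. A small fraction of any order below two rules it out.

**Theorem 2.** *For all $m,\nu,n_1,n_2$ and every null distribution,*
$$\Delta+E\Delta^*\le C\sqrt r\,L_p^{1/15}\quad(2<p\le3),\qquad\qquad\Delta\ge1-8L_p^{1/4}\quad(1\le p<2),$$
*where $C$ is an absolute constant.*

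*Proof.* Rescale so that $\tau=1$. We may assume that $L_p\le1$. For independent Hilbert space valued $\zeta_i$ and $1\le s\le2$, symmetrization and Jensen's inequality give the von Bahr–Esseen type bound
$$E\Big\|\sum(\zeta_i-E\zeta_i)\Big\|^s\le4\sum E\|\zeta_i\|^s .\tag{8}$$

Let $1\le p<2$. By (1) and (8), $E\|S\|\le(8L_p)^{1/p}\le8L_p^{1/2}$. On the other hand,
$$P(\|\mathcal Z\|\le y)\le e\,Ee^{-\|\mathcal Z\|^2/y^2}\le e(1+2y^{-2})^{-1/2}\le2y .$$
Markov's inequality at $y=2L_p^{1/4}$ gives the lower bound.

Now let $2<p\le3$. We use Lindeberg's replacement method. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $y\ge0$ and $0<\varepsilon\le1$, put $f(z)=\chi((\|z\|-y)/\varepsilon)$.

This function is constant for $\|z\|\le\varepsilon$, so its derivatives of orders $j\le3$ are bounded by $C\varepsilon^{-j}$. Its second order Taylor remainder at an increment $u$ is then at most $C\varepsilon^{-3}\|u\|^p$. Also $E\|\mathcal Z\|^p\le3\le3E\|\xi\|^p$. Replacing the $\xi_i$ one at a time by copies of $\mathcal Z$ and using (1), we get
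$$|Ef(S)-Ef(\mathcal Z)|\le C\varepsilon^{-3}L_p .$$

Since $\sum w_i=0$, the bootstrap sum is $\sum w_i\xi_i^*$, where the $\xi_i^*$ are drawn from the centered values $\xi_j-\bar\xi$. Let $\hat{\mathcal C}$ be their conditional covariance. The Hessian of $f$ is a multiple of the identity plus a rank one operator, each of norm at most $C\varepsilon^{-2}$. The same replacement therefore has the additional error
$$C\varepsilon^{-2}\big(|\operatorname{tr}(\hat{\mathcal C}-\mathcal C)|+\|\hat{\mathcal C}-\mathcal C\|_{\rm HS}\big).$$
Apply (8) with $s=p/2$ to $\|\xi_i\|^2$ and to $\xi_i\otimes\xi_i$, and note that $E\|\bar\xi\|^2=1/N\le L_p$. The expectation of the bracket is then at most $10L_p^{2/3}$. The remainder terms are handled by $E\|\xi_1-\bar\xi\|^p\le8E\|\xi\|^p$.

Finally, $\|\mathcal Z\|^2$ is the sum of $\chi_1^2/r$ and an independent variable. With $y_1=\max(y,1)$, this fact and Markov's inequality give
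$$P(y\le\|\mathcal Z\|\le y+\varepsilon)\le\min\{(3r\varepsilon y_1)^{1/2},\,y_1^{-2}\}\le(3r\varepsilon)^{2/5}.$$
Since $f$ lies between the indicators of the balls of radii $y+\varepsilon$ and $y+2\varepsilon$, we conclude that
$$\Delta+E\Delta^*\le C\big(\varepsilon^{-3}L_p^{2/3}+(r\varepsilon)^{2/5}\big).$$
Choose $\varepsilon=L_p^{1/5}$. ∎

Because $\|\xi\|\le2$, we have $L_3\le2(n\tau)^{-1/2}$. So Theorem 1 follows, with no condition on $n_1/N$. By Lemma 1, in every dimension,
$$\Delta+E\Delta^*\le C(nv^{16})^{-1/30}.\tag{9}$$
The exponents are crude, and for a fixed model they do not compete with [3, 14]. What we need is that $p$ may approach $2$ from both sides.

### 3.2 The threshold

Let $m\to\infty$ and $\nu/m\to\nu_0<\infty$. Suppose that the null density is proportional to
$$(\det X)^{\gamma_m}\exp\{-m\operatorname{tr}V(X/m)\},\tag{10}$$
where $\gamma_m/m\to\gamma\in(0,\infty)$, $V\in C^1[0,\infty)$ and $\liminf_{t\to\infty}V(t)/t>0$. We do not assume that $V$ is convex. The choice $V(t)=bt$ gives the Wishart laws with scalar scale matrix. The eigenvalues are of order $m$, as they are under the weight $W$.

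The eigenvalues of $X/m$ have joint density $Z_m^{-1}\prod_it_i^{\gamma_m}e^{-mV(t_i)}\prod_{i<j}|t_i-t_j|$. By [12, Section 5.5], $m^{-2}\log Z_m$ has a finite limit. Also, $\mu_X$ satisfies a large deviation principle in the weak topology, with speed $m^2$ and good rate function
$$\mathcal I(\mu)=-\tfrac12\mathcal E(\mu)+\int(V(t)-\gamma\log t)\,d\mu(t)+\mathrm{const}.\tag{11}$$
The unique zero $\mu_0$ of $\mathcal I$ has compact support in $(0,\infty)$ [19, Theorem I.1.3].

**Theorem 3.** *Under (10), the functional $\mathcal I+\mathcal L$ has a unique minimizer $\mu_*$ in $\mathcal M$, and $h=\mathcal I(\mu_*)$ is positive and finite. Let $n_1,n_2$ depend on $m$ in any way.*

(a) *If $\liminf m^{-2}\log n>h$, then $\Delta+E\Delta^*\le e^{-cm^2}$ for some $c>0$ and all large $m$.*

(b) *If $\limsup m^{-2}\log n<h$, then $\Delta\ge1-e^{-cm^2}$ for some $c>0$ and all large $m$.*

*Proof.* **Step 1: moments of $D$.** Choose $s>0$ with $2s<\liminf V(t)/t$. The expectation $E\operatorname{etr}(2sX)$ is the ratio of the normalizing constants for the potentials $V(t)-2st$ and $V(t)$. Hence
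$$E\operatorname{etr}(2sX)\le e^{Cm^2},\qquad P(\mu_X\notin\mathcal M_R)\le e^{-(2sR-C)m^2}.\tag{12}$$
The large deviation lower bound then gives $\mathcal I\ge2sR-C$ outside the closed set $\mathcal M_R$.

Fix $R$ with $2sR-C>2\mathcal L(\mu_0)+1$. Extend $\mathcal L$ from $\mathcal M_R$ to a bounded, nonnegative, continuous function on all probability measures, and apply Varadhan's lemma. For $0\le\theta\le2$, the complement of $\mathcal M_R$ is negligible both in the expectation and in the variational problem. So Lemma 3 gives
$$\Lambda(\theta):=\lim m^{-2}\log ED^\theta=-\min_{\mathcal M}(\mathcal I+\theta\mathcal L).$$
The minimum is attained, and all minimizers lie in $\mathcal M_R$.

**Step 2: uniqueness.** Put $F=\mathcal I+\mathcal L$. The logarithmic energies in (6) and (11) cancel, so on $\mathcal D$
$$F(\mu)=\tfrac12\mathcal S(\mu)+\int\big(V(t)+(\nu_0-\gamma)\log t\big)\,d\mu(t)+\mathrm{const}.\tag{13}$$

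Let $\mu$ and $\mu'$ be minimizers, and let $\mu_k,\mu_k'\in\mathcal D$ be these laws conditioned on $[1/k,k]$. Finiteness of $\mathcal I(\mu)$ makes $V(t)$, $\log t$ and $\log|s-t|$ absolutely integrable, and the same holds for $\mu'$. By dominated convergence and Lemma 3, $F(\mu_k)$ and $F(\mu_k')$ tend to $\min F$. By (13), $\mathcal S(\mu_k)$ and $\mathcal S(\mu_k')$ stay bounded.

Choose paths $\rho^k,\rho'^k$ that come within $1/k$ of the infima (5) for $\mu_k,\mu_k'$. Averaging their densities and their currents $\rho u$ gives an admissible path for $(\mu_k+\mu_k')/2$. The term $u^2\rho$ is jointly convex in $(\rho,\rho u)$, and the last term of (5) is linear. For the cubic term we use
$$\frac{\rho^3+\rho'^3}2-\Big(\frac{\rho+\rho'}2\Big)^3\ge\frac38|\rho-\rho'|^3 .$$
It follows from (13) that
$$\min F\le\frac{F(\mu_k)+F(\mu_k')}2+\frac1k-\frac{\pi^2}{16}\int_0^1\!\!\int|\rho^k_t-\rho'^k_t|^3\,dy\,dt .$$
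Thus $\rho^k-\rho'^k\to0$ in $L^3$.

For $f\in C_c^\infty(\mathbb R)$, the continuity equation and the Cauchy–Schwarz inequality give
$$\Big|\int f\rho_t^k\,dy-\int f\,d\hat\mu_k\Big|\le C\|f'\|_\infty\sqrt t,$$
and likewise for $\rho'^k$. Average over $0<t<\varepsilon$, let $k\to\infty$, and then let $\varepsilon\to0$. We obtain $\int f\,d\hat\mu=\int f\,d\hat\mu'$, so $\mu=\mu'$.

**Step 3: positivity of $h$.** The function
$$\mathcal I(\mu_0^{(t)})=\int(V(tu)-V(u))\,d\mu_0(u)-(\gamma+\tfrac12)\log t$$
is differentiable and has its minimum at $t=1$. So it is $o(1-t)$ as $t\uparrow1$. By (7) and concavity, $\mathcal L(\mu_0^{(t)})\le\mathcal L(\mu_0)-c(1-t)$ for $t<1$. Hence $\mu_0$ does not minimize $F$. Therefore $\mu_*\ne\mu_0$ and $h>0$.

**Step 4: conclusion.** Let $\mu_\theta$ minimize $\mathcal I+\theta\mathcal L$. Compactness, lower semicontinuity and Step 2 show that $\mu_\theta\to\mu_*$ as $\theta\to1$. The quotient $(\Lambda(\theta)-\Lambda(1))/(\theta-1)$ lies between $-\mathcal L(\mu_\theta)$ and $-\mathcal L(\mu_*)$. Hence $\Lambda'(1)=-\mathcal L(\mu_*)$ and
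$$\Lambda(\theta)-\theta\Lambda(1)=(\theta-1)h+o(\theta-1).\tag{14}$$

The function $\Lambda$ is convex with $\Lambda(0)=0$, and it is not linear on $[0,1]$ because $h>0$. So $2\Lambda(1/2)<\Lambda(1)$, and (4) gives $\tau\sim ED\ge e^{-Cm^2}$. By (12), Lemma 1 applies with $k=O(m^2)$, and therefore $r\le e^{Cm}$. Using (4) again,
$$m^{-2}\log L_{2\theta}\le(1-\theta)\,m^{-2}\log n+\Lambda(\theta)-\theta\Lambda(1)+o(1).$$
In case (a), fix $\theta$ slightly above $1$. In case (b), fix it slightly below $1$. By (14), in both cases $L_{2\theta}\le e^{-cm^2}$ for large $m$. Theorem 2 completes the proof. ∎

The variance $\tau$ is carried by matrices whose spectral distribution is close to $\mu_*$. Such matrices have probability about $e^{-hm^2}$, which explains the size of the threshold.

### 3.3 The critical window

We now take the null distribution $W_m(a,bI_m)$, with $b>0$ fixed and $a=\nu+(m+1)/2$. The models $W_2(2.5,I_2)$ and $W_3(3,I_3)$, simulated in [16] with $\nu=1$, are of this form. Let $\beta\in(0,1)$ solve $(1-\beta)^2=b\beta$, and put
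$$q=\beta^2,\qquad\sigma=\frac{2\beta}{1+\beta},\qquad h_b=\log\frac{1+\beta}{1-\beta}-\sigma>0,\qquad z_m=\frac{\log n-h_b\,ma}{\sigma\sqrt{ma}} .$$

Let $\operatorname{par}(l)$ be the number of partitions of $l$, and let $d_l=\operatorname{par}(l)-\operatorname{par}(l-1)$, with $d_0=1$. Let $H_j$ be the Hermite polynomials orthonormal for the standard normal law $\Phi$. For $z\in[-\infty,\infty]$, take independent centered Gaussian sequences $(Z_{l,i,j})_{j\ge0}$, indexed by $l\ge0$ and $1\le i\le d_l$, with
$$EZ_{l,i,j}Z_{l,i,j'}=\int_{-\infty}^zH_jH_{j'}\,d\Phi .$$
Define
$$\mathcal W_z=\sum_{l,i,j}q^{l+j}Z_{l,i,j}^2 .$$
In particular, $\mathcal W_{-\infty}=0$ and $\mathcal W_\infty=\sum_{k\ge0}q^k\chi^2_{\operatorname{par}(k)}$ with independent summands.

**Theorem 4.** *Let $m\to\infty$, with $\nu>(m-2)/2$, $n_1$ and $n_2$ depending on $m$ in any way. If $z_m\to z\in[-\infty,\infty]$, then*
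$$(1-\beta)^{-2ma}\,U\xrightarrow{D}\mathcal W_z,\qquad(1-\beta)^{-2ma}\,\|\mathcal Z\|^2\xrightarrow{D}\mathcal W_\infty .$$
*Consequently, $\Delta\to0$ if and only if $z_m\to+\infty$.*

*Proof.* **Step 1: diagonalization.** Let $e_\kappa$ be the Laguerre polynomials of matrix argument, normalized to be orthonormal in $L^2(W)$. As in [11, Section 3.3], we use their Poisson kernel:
$$\sum_\kappa q^{|\kappa|}e_\kappa(X)e_\kappa(Y)=(1-q)^{-ma}\operatorname{etr}\Big(-\frac{q(X+Y)}{1-q}\Big)J_\nu\Big(-\frac{qX}{(1-q)^2},Y\Big).$$
Put $b_*=\beta^{-1}-\beta=b+2(1-\beta)$, $P=W_m(a,bI_m)$ and $Q=W_m(a,b_*I_m)$. Let
$$\lambda(X)=\frac{dQ}{dP}(X)=(b_*/b)^{ma}\operatorname{etr}(-2(1-\beta)X).$$
Evaluating the Poisson kernel at $(b_*X,b_*Y)$ gives
$$K(X,Y)=(1-\beta)^{2ma}\sqrt{\lambda(X)\lambda(Y)}\sum_\kappa q^{|\kappa|}e_\kappa(b_*X)e_\kappa(b_*Y).\tag{15}$$

Under $Q$, the variable $G=b_*\operatorname{tr}X$ has the gamma law with shape $ma$ and is independent of $\Theta=X/\operatorname{tr}X$. The variable $\zeta=(ma-G)/\sqrt{ma}$ converges to $\Phi$ together with all its moments, and
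$$\log\lambda=h_b\,ma+\sigma\sqrt{ma}\,\zeta .\tag{16}$$

**Step 2: separating the trace.** Let $\mathcal U_l$ be the space of orthogonally invariant homogeneous polynomials of degree $l$, viewed as functions of $\Theta$. Then $\mathcal U_{l-1}\subset\mathcal U_l$, and $\dim\mathcal U_l=\operatorname{par}(l)$ for $l\le m$. Choose an orthonormal basis $u_{l,1},\dots,u_{l,d_l}$ of $\mathcal U_l\ominus\mathcal U_{l-1}$ in $L^2(Q)$.

Let $R_{l,0},R_{l,1},\dots$ be obtained by Gram–Schmidt orthonormalization of the polynomials
$$(G/ma)^l\zeta^j=(1-\zeta/\sqrt{ma})^l\zeta^j,\qquad j=0,1,\dots$$
For fixed $l$ and $j$, the coefficients of $R_{l,j}$ converge to those of $H_j$.

The products $e_{l,i,j}=R_{l,j}(\zeta)u_{l,i}(\Theta)$ are orthonormal polynomials in $X$ of degree $l+j$. For $k\le m$, those with $l+j\le k$ span all invariant polynomials of degree at most $k$. So those with $l+j=k$ differ from $\{e_\kappa(b_*X):|\kappa|=k\}$ by an orthogonal change of basis, and they may replace these functions in (15).

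The law $Q$ is log-concave. For log-concave laws, $\|e\|_4\le C_k\|e\|_2$ for all polynomials $e$ of degree at most $k$, with $C_k$ independent of the dimension [6, Theorem 7]. Thus each $e=e_{l,i,j}$ has a bounded fourth moment under $Q$. In particular, $E_Q[e^2;B_m]\to0$ whenever $Q(B_m)\to0$.

**Step 3: one sample.** Put $\phi=\sqrt\lambda\,e$ and $\omega=\exp((ma)^{1/4})$. By (16), $Q(\lambda\le\omega)\to0$, so
$$E_P|\phi|\le E_Q[e^2;\lambda\le\omega]^{1/2}+\omega^{-1/2}\to0 .\tag{17}$$
Consider $n^{-1/2}\sum_{t\le n}(\phi(X_t)-E_P\phi)$. We split $\phi$ over three events and center each part.

- On $\{\lambda>n\omega\}$, the contribution has $L^1$ norm at most $2\sqrt n\,E_Q[|e|\lambda^{-1/2};\lambda>n\omega]\le2\omega^{-1/2}$.
- The event $\{n/\omega<\lambda\le n\omega\}$ confines $\zeta$ to an interval whose length tends to zero. Its $Q$-probability vanishes, and so does the variance of its contribution.
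- On $A=\{\lambda\le n/\omega\}$, we have $n^{-1}E_P[\phi^4;A]=n^{-1}E_Q[\lambda e^4;A]\le C/\omega$. This is Lyapunov's condition.

The event $A$ has the form $\{\zeta\le z_m+o(1)\}$. By the independence of $\zeta$ and $\Theta$,
$$E_Q[e_{l,i,j}\,e_{l',i',j'};A]\to\mathbf 1\{(l,i)=(l',i')\}\int_{-\infty}^zH_jH_{j'}\,d\Phi .$$
By (17), the means do not affect the limiting covariances. Hence any finite collection of the normalized sums converges jointly to the corresponding $Z_{l,i,j}$.

**Step 4: two samples.** By symmetry, let $n=n_1$, and pass to a subsequence along which $n_1/N\to\eta$. The normalized sums of the two samples enter $U$ with weights $\sqrt{n_2/N}$ and $-\sqrt{n_1/N}$. If $\eta=0$, the second sample is negligible, since $E_P\phi^2=1$. If $\eta>0$, then $\log n_2-\log n_1$ is bounded, so Step 3 applies to both samples with the same $z$. In either case the combined coordinates converge to the $Z_{l,i,j}$.

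The degrees above $k$ contribute at most $\sum_{t>k}q^t\operatorname{par}(t)$ to the expectation of $(1-\beta)^{-2ma}U$. This bound does not depend on $m$ and vanishes as $k\to\infty$, which proves the first limit.

The same tail bound holds for $\mathcal Z$. By (17), the covariance matrix of finitely many of its coordinates tends to the identity. This proves the second limit.

The law of $\mathcal W_\infty$ is continuous, and $E\mathcal W_z<E\mathcal W_\infty$ for $z<\infty$. The last assertion follows by considering subsequences along which $z_m$ converges. ∎

For $b=1$ we get $h_b=\frac12\log5-1+5^{-1/2}\approx0.2519$. With $a=m$, the center $e^{h_bma}$ of the window is about $10$ for $m=3$, about $540$ for $m=5$, and about $9\cdot10^{10}$ for $m=10$. Shrinking the data lowers the threshold, but at a cost. As $b\to\infty$ we have $h_b\sim2q\to0$, and $\mathcal W_\infty$ reduces to its first term, which comes from a function of the trace alone.

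## 4 Power study

We now allow general scale matrices and consider alternatives. Call a sequence of laws $W_m(\alpha,\Sigma)$ *regular* if $\alpha/m$ has a limit in $(1/2,\infty)$ and the eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$. The pooled bootstrap test rejects when $U$ exceeds the appropriate upper quantile of the conditional law $P^*$ of $U^*$.

**Theorem 5.** *Let $m\to\infty$ and $\nu/m\to\nu_0<\infty$, with $2\nu$ an integer.*

(a) *For every regular null sequence there are constants $0<h_-\le h_+<\infty$ such that $\Delta+E\Delta^*\to0$ if $\log n\ge h_+m^2$, and $\Delta\to1$ if $\log n\le h_-m^2$.*

(b) *Let the samples come from two regular sequences, equal or not. Suppose that $n_1=n_2\to\infty$ and $\log N=o(m^2)$. Then $P^*(U^*>U)\ge0.118$ with probability tending to one. At any level below $0.118$, both the size and the power of the bootstrap test tend to zero.*

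*Proof.* We first show that, for some $c>0$ and every $\varepsilon\in(0,1/2)$, the event
$$A=\{\ell(2X)-\ell(X)\ge cm^2,\ \ \operatorname{tr}\Sigma X\ge(1-\varepsilon)\alpha m\}$$
satisfies $P(A^c)\le e^{-c_\varepsilon m^2}$ for large $m$. The second condition is handled by Chernoff's bound, since $\operatorname{tr}\Sigma X$ is gamma distributed with shape $\alpha m$.

For the first condition, note that the ordered eigenvalues of $X$ are within constant factors of those of $\Sigma^{1/2}X\Sigma^{1/2}\sim W_m(\alpha,I_m)$. The latter law is of the form (10). So there are $R$ and $M$ such that, for each $\eta>0$,
$$\mu_X\in\mathcal M_R\quad\text{and}\quad\mu_X([1/M,M])\ge1-\eta$$
outside an event of probability at most $e^{-c_\eta m^2}$. For small $\eta$, compactness, continuity and (7) bound $\mathcal L(\mu^{(2)})-\mathcal L(\mu)$ away from zero on this set of measures. Lemma 3 now gives the claim.

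Let $0\le y\le c\varepsilon m^2$ and $t=1-y/(cm^2)$. By concavity, $\ell(tX)\le\ell(X)-y$ on $A$. The density of the law of $tX$ with respect to that of $X$, evaluated at $tX$, equals $t^{-\alpha m}e^{-(1-t)\operatorname{tr}\Sigma X}$. On $A$ this is at most $e^{2\varepsilon(1-t)\alpha m}$. Given $\delta>0$, we can therefore choose $\varepsilon$ so that
$$E[f(\ell(X)-y);A]\le e^{\delta y}\,Ef(\ell(X))\tag{18}$$
for all nonincreasing $f\ge0$ and all such $y$.

(a) We have
$$v=\det(I_m+2\Sigma^{-1})^{-\alpha}-\det(I_m+\Sigma^{-1})^{-2\alpha}\ge e^{-Cm^2},$$
so (9) gives the first claim. For the second, use (18) with $f(u)=e^{-u}$, $\delta=1/2$ and $y=c\varepsilon m^2$. This yields $E[D;A]\le e^{-y/2}ED$. Hence
$$ED^{1/2}\le E[D;A]^{1/2}+(P(A^c)\,ED)^{1/2}\le e^{-c'm^2}(ED)^{1/2}.$$
By (4), $L_1\le3\sqrt n\,e^{-c'm^2}$ for large $m$, and Theorem 2 applies with $h_-=c'$.

(b) Let $\ell_i$, $D_i$ and $A_i$ refer to the $i$th pooled observation. Put $M_i=\min_{j\ne i}\ell_j$. Apply (18) conditionally on $M_i$, with $f$ the indicator of $(-\infty,M_i)$. The events $\{\ell_i<M_i\}$ are disjoint, so summing over $i$ gives
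$$E\,\#\{i:\ A_i\text{ occurs},\ \ell_i<\min_j\ell_j+y\}\le e^{\delta y}\qquad(0<y\le c\varepsilon m^2).$$
For larger $y$, bound the count by $N$. Integrating against $\frac12e^{-y/2}dy$, with $\delta<1/2$, we obtain
$$E\sum_i\mathbf 1_{A_i}\sqrt{D_i/D_{\max}}\le\frac1{1-2\delta}+Ne^{-c\varepsilon m^2/2},\qquad D_{\max}=\max_iD_i .$$
All the events $A_i$ occur with probability tending to one, and then the sum is at least $1$. Since $\delta$ is arbitrary,
$$\sum_i\sqrt{D_i}=(1+o_P(1))\sqrt{D_{\max}} .$$
In particular, $\sqrt{NU}\le(1+o_P(1))\sqrt{D_{\max}}$.

Let $k_i$ be the number of times observation $i$ is drawn into the first bootstrap sample minus the number of times it is drawn into the second. Let $i_0$ be the index of $D_{\max}$. Then $E^*|k_i|\le1$ and
$$\sqrt{NU^*}\ge|k_{i_0}|\sqrt{D_{\max}}-\sum_{i\ne i_0}|k_i|\sqrt{D_i}.$$
The last sum has conditional expectation $o_P(1)\sqrt{D_{\max}}$. Therefore $P^*(U^*>U)\ge P^*(|k_{i_0}|\ge2)-o_P(1)$.

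The conditional law of $k_{i_0}$ converges to that of the difference of two independent Poisson variables with mean $1/2$. This difference is at least $2$ in absolute value with probability $0.1184\ldots$, which proves the claim. ∎

Part (b) applies, for example, to $W_m(a,I_m)$ against $W_m(a,2I_m)$. For large $m$ these two laws can be told apart by the trace of a single observation, yet the bootstrap test with polynomially many observations almost never rejects.

## Conclusion

The limit theorem of [16] extends to arbitrary sample size ratios and to growing dimension. For the ensembles (10), it holds up to $m\sim\sqrt{h^{-1}\log n}$ and fails beyond that point. For the Wishart model of Section 3.3, the condition for validity is exact and the intermediate limit laws are explicit. Two questions remain open. For Wishart laws with a non-scalar scale matrix, we have determined the order of the threshold but have not shown that one can take $h_-$ and $h_+$ arbitrarily close. We have also not described the bootstrap when $m^{-2}\log n$ has a limit strictly between $0$ and $h$.
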